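# A Sharp Threshold for the Convex Convergence Rate of an Extended Descent Algorithm without Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the extended descent algorithm of Chen, Luo, Han and Chen keeps the rate of the gradient method on convex functions with a minimizer and an $L$-Lipschitz gradient. The algorithm has a parameter $\rho\in(1/2,1)$ and uses estimates $L_k\in[\rho L,mL]$. Put $\Lambda=(1-\rho)/(\rho^2L)$. If $\Lambda\le1$, the error at iteration $N$ is $O(1/N)$ and the iterates converge. If $\Lambda>1$ and $m$ is large, the worst error over all functions, dimensions and admissible estimates has upper and lower bounds of the form $N^{-1/(1+\kappa)}$. In both bounds $\kappa$ is of order $(\Lambda-1)^3\Lambda^{-5/2}$ for fixed $\rho$. Thus the scale of the objective affects the exponent of the rate, and this exponent tends to zero with $L$. A dimension of order $\ln\ln N$ is necessary and sufficient for the slowdown.

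## Keywords

Convex Optimization, Descent Method, Line Search, Convergence Rate, Lower Bound

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is convex and its gradient $g$ has Lipschitz constant $L$. A descent method for (1) produces points

$$x_{k+1}=x_k+\alpha_kd_k.\tag{2}$$

Write $f_k=f(x_k)$ and $g_k=g(x_k)$. When an estimate $L_k$ of $L$ is available, a line search can be replaced by the formula

$$\alpha_k=-\frac{g_k^{\mathrm T}d_k}{L_k\|d_k\|^2}.\tag{3}$$

Step formulas of this kind have been combined with many directions. In [1], Sun and Zhang treated conjugate gradient directions. In [2], Shi and Shen treated descent directions, and in [3], Zhou gave a further descent algorithm. In [4], Chen, Luo, Han and Chen extended Zhou's algorithm. Their direction mixes $g_k$ and $d_{k-1}$ with weights that depend on a parameter $\rho$ and on the previous step length. They allow any $L_k$ between $\rho L$ and a sufficiently large multiple $mL$. They prove $\liminf\|g_k\|=0$ without convexity, and give no rate.

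For convex functions the benchmark is the error $O(1/N)$ of the gradient method, whose tight form is due to Drori and Teboulle [5]. In [6], Ghadimi, Feyzmahdavian and Johansson obtained this order for heavy-ball methods with prescribed nonnegative momentum. In [7], Vernimmen and Glineur bounded the gradient norm by the initial error for directions with a relative error. In [8], Bolte and Pauwels constructed smooth convex functions in the plane on which several methods have nonconvergent iterates. These results do not determine the rate of the algorithm of [4], whose momentum is negative, depends on the iterates, and can exceed one in modulus.

In this paper we show that the theorem of [4] can be strengthened to a dimension-free $O(1/N)$ rate, for all $m$, if and only if $L\ge(1-\rho)/\rho^2$. More precisely, let $1/2<\rho<1$ and $\Lambda=(1-\rho)/(\rho^2L)$. Let $E_N$ be the worst value of $(f_N-f^*)/(L\|x_1-x^*\|^2)$ over all dimensions, functions and admissible runs. For large $m$,

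$$cN^{-1/(1+c_0\Psi)}\le E_N\le CN^{-1/(1+C_0\Psi)},\qquad \Psi\asymp\frac{(\Lambda-1)_+^3}{\Lambda^{5/2}},\tag{4}$$

where $c_0>0$ is absolute and $C_0=4\rho/(2\rho-1)$. The upper bound comes from a cancellation between consecutive steps. The lower bound uses nonconstant estimates $L_k$ to turn a zigzag of the iterates into a drift away from the minimizer.

Section 2 recalls the algorithm. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 states what remains open.

## 2. Extended Descent Algorithm

We make two assumptions.

(H₁) The function $f$ is convex and has a minimizer $x^*$ with $\|x_1-x^*\|\le R$. We write $f^*=f(x^*)$.

(H₂) $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$.

**Algorithm 2.1** (see [4]). Fix $x_1$, $0<\mu_1<\frac12<\mu_2<1$, $\frac12\le\rho<1$ and $L/2<\ell\le mL$. Let $k:=1$.

Step 1. Stop if $g_k=0$.

Step 2. If $k=1$, let $d_1=-\rho g_1$. Otherwise let

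$$s_k=\frac{\rho\|g_k\|^2}{\rho\|g_k\|^2+(1-\rho)|g_k^{\mathrm T}d_{k-1}|},\tag{5}$$

$$d_k=-\rho\Big(1-\frac{\alpha_{k-1}s_k}{1+\alpha_{k-1}}\Big)g_k-(1-\rho)\frac{\alpha_{k-1}s_k}{1+\alpha_{k-1}}d_{k-1}.\tag{6}$$

Step 3. If $k=1$, choose $\alpha_1>0$ satisfying the Wolfe conditions

$$f(x_1+\alpha_1d_1)-f_1\le\mu_1\alpha_1g_1^{\mathrm T}d_1,\qquad g(x_1+\alpha_1d_1)^{\mathrm T}d_1\ge\mu_2g_1^{\mathrm T}d_1.\tag{7}$$

Otherwise choose any $L_k\in[\ell,mL]$ and use (3).

Step 4. Compute $x_{k+1}$ from (2), increase $k$ by one and return to Step 1.

**Remark 2.1.** In [4], $\ell=\rho L$. We also allow other values, such as $\ell=L$. The value $\ell=L/2$ must be excluded, since $f(x)=Lx^2/2$ and $L_k=L/2$ give $x_{k+1}=-x_k$.

We use the constants

$$\lambda=\frac{1-\rho}{\rho},\quad \Lambda=\frac{\lambda}{\ell},\quad \nu=1-\frac{L}{2\ell},\quad S=\frac{(\Lambda-1)_+^{3/2}}{\Lambda},\quad \Psi=\min\{S,S^2\}.\tag{8}$$

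Then $\Psi$ is within absolute constant factors of $(\Lambda-1)_+^3\Lambda^{-5/2}$. The letters $c,C$ denote positive constants that may depend on $\rho,L,\ell,m,\mu_1$, but not on $f$, $R$, the dimension or the iteration.

Put $p_k=x_{k+1}-x_k$ and $\delta_k=f_k-f^*$, both taken to be zero after termination. Let $\theta_k$ be the angle between $d_k$ and $-g_k$, and let $P_k$ be the orthogonal projection onto $g_k^\perp$. Finally, $E_N$ is the supremum of $\delta_N/(LR^2)$ over all dimensions, all $f,x_1,R$ satisfying (H₁) and (H₂), and all runs of Algorithm 2.1.

## 3. Convergence Rate

In this section (H₁) and (H₂) hold, and we translate so that $x^*=0$.

**Lemma 3.1.** For $k\ge2$, the number $h_k=\rho\alpha_k/(1+\alpha_{k-1})$ is positive, and

$$p_k=-h_k(\chi_kg_k+\lambda s_kP_kp_{k-1}),\qquad h_k\chi_k=\frac{\cos^2\theta_k}{L_k},\tag{9}$$

where $\chi_k\ge1$, with $\chi_k=1$ if $g_k^{\mathrm T}p_{k-1}\le0$. Moreover,

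$$p_k=-a_kg_k-b_kp_{k-1},\qquad 0<b_k\le\Lambda\cos^2\theta_k,\qquad a_k\ge b_k/\lambda.\tag{10}$$

**Proof.** Assume inductively that $\alpha_{k-1}>0$. Formulas (6) and (5) give

$$(1+\alpha_{k-1})d_k=-\rho\big[(1+\alpha_{k-1}(1-s_k))g_k+\lambda s_kp_{k-1}\big],$$

$$\lambda s_k|g_k^{\mathrm T}p_{k-1}|=\alpha_{k-1}(1-s_k)\|g_k\|^2.$$

Splitting $p_{k-1}$ along $g_k$ and $g_k^\perp$ gives the first identity in (9). Here $\chi_k=1$ if $g_k^{\mathrm T}p_{k-1}\le0$, and $\chi_k=1+2\alpha_{k-1}(1-s_k)$ otherwise. In particular $g_k^{\mathrm T}d_k<0$, so $\alpha_k>0$. By (3),

$$-g_k^{\mathrm T}p_k=L_k\|p_k\|^2,\qquad L_k\|p_k\|=\|g_k\|\cos\theta_k,\tag{11}$$

which gives the second identity in (9). Now (10) holds with $a_k=h_k(1+\alpha_{k-1}(1-s_k))$ and $b_k=\lambda s_kh_k$, since $0<s_k\le1$. □

**Lemma 3.2.** For $k\ge2$,

$$\delta_k-\delta_{k+1}\ge\nu L_k\|p_k\|^2,\qquad \|g_k\|^2\le L_k^2\|p_k\|^2+\lambda L_k\|p_k\|\|p_{k-1}\|.\tag{12}$$

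Also $\sum_{k\ge1}\|p_k\|^2\le D^2$, where $D=R\big(\mu_1^{-2}+L/(2\ell-L)\big)^{1/2}$.

**Proof.** By (H₂) and (11), $\delta_k-\delta_{k+1}\ge(L_k-L/2)\|p_k\|^2$, which proves the first inequality. By (9), $\|g_k\|\tan\theta_k\le\lambda\|p_{k-1}\|$. The second inequality follows from this, (11), and $1\le\cos^2\theta_k+\cos\theta_k\tan\theta_k$.

By (7) and convexity, $\mu_1\|g_1\|\|p_1\|\le\delta_1\le\|g_1\|R$. Finally, $(\ell-L/2)\sum_{k\ge2}\|p_k\|^2\le\delta_1\le LR^2/2$. □

The next lemma shows that a step away from the minimizer is largely cancelled by the step before it. Put

$$X_k=x_k^{\mathrm T}p_k,\qquad \zeta_k=\frac{\delta_k}{\|g_k\|\|x_k\|}.$$

Convexity gives $g_k^{\mathrm T}x_k\ge\delta_k$, so $\zeta_k\le1$.

**Lemma 3.3.** If $k\ge2$ and $X_k>0$, then $X_{k-1}<0$ and

$$X_{k-1}+X_k\le\frac{\min\{S^2,\zeta_kS\}}{\nu}\,\|x_k\|^2\,\frac{\delta_k-\delta_{k+1}}{\delta_k}.\tag{13}$$

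**Proof.** By (10),

$$X_k=-a_kg_k^{\mathrm T}x_k-b_k(X_{k-1}+\|p_{k-1}\|^2)\le-b_k(\delta_k/\lambda+X_{k-1}).$$

Hence $X_{k-1}<0$ and $X_{k-1}+X_k\le(1-1/b_k)X_k-\delta_k/\lambda$. This proves (13) if $b_k\le1$.

Let $b_k>1$. Then (10) gives $\cos^2\theta_k>1/\Lambda$ and $1-1/b_k\le1-1/\Lambda$. Since $g_k^{\mathrm T}x_k\ge0$ and $g_k^{\mathrm T}p_k<0$, we have $X_k\le x_k^{\mathrm T}P_kp_k\le\|x_k\|\|p_k\|\sin\theta_k$. As $(1-1/\Lambda)^{3/2}=S/\sqrt\Lambda$, it follows that

$$X_{k-1}+X_k\le\frac{S}{\sqrt\Lambda}\|x_k\|\|p_k\|-\frac{\delta_k}{\lambda}.$$

By the arithmetic-geometric mean inequality, the right side is at most $S^2\ell\|p_k\|^2\|x_k\|^2/(4\delta_k)$. By (11), it is also at most

$$\frac{S}{\sqrt\Lambda}\,\frac{\zeta_k\|x_k\|^2}{\delta_k}\,\frac{L_k\|p_k\|^2}{\cos\theta_k}\le\zeta_kS\,\frac{\|x_k\|^2L_k\|p_k\|^2}{\delta_k}.$$

Apply (12) to both bounds. □

**Lemma 3.4.** Let $1\le i\le j$, $\delta_j>0$ and $\kappa\ge0$. Suppose that $\min\{S^2,\zeta_kS\}\le\nu\kappa$ for $i<k<j$. Then

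$$\|x_j\|\le(\|x_i\|+D_i)(\delta_i/\delta_j)^\kappa,\qquad\text{where } D_i^2=\sum_{k\ge i}\|p_k\|^2.\tag{14}$$

**Proof.** For $i<t\le j$ we have $\|x_t\|^2=\|x_i\|^2+\sum_{k=i}^{t-1}(2X_k+\|p_k\|^2)$. Pair each positive $X_k$, $k>i$, with $X_{k-1}$. The pairs are disjoint by Lemma 3.3. The unpaired terms are nonpositive, except possibly $X_i\le\|x_i\|D_i$. Therefore

$$\|x_t\|^2\le(\|x_i\|+D_i)^2+2\kappa\sum_{i<k<t}\|x_k\|^2\ln\frac{\delta_k}{\delta_{k+1}}.$$

The discrete Gronwall inequality gives (14). □

**Lemma 3.5.** Let $\delta_N>0$, $B\ge1$ and $\kappa\ge0$. If $\|x_k\|\le BD(\delta_1/\delta_k)^\kappa$ for all $k\le N$, then $\delta_N\le CB^2LR^2N^{-1/(1+2\kappa)}$.

**Proof.** Put $\Delta_k=\delta_k/(LR^2)\le1/2$. For $3\le k<N$, (12) gives $\|g_k\|^2\le C(\delta_{k-1}-\delta_{k+1})$. Since $\|g_k\|\ge\delta_k/\|x_k\|$, we get

$$\Delta_{k-1}-\Delta_{k+1}\ge cB^{-2}\Delta_k^{2+2\kappa}.$$

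So for $0<\varepsilon\le1/2$, at most $CB^2\varepsilon^{-1-2\kappa}$ indices $k\le N$ satisfy $\varepsilon<\Delta_k\le2\varepsilon$. Summing over $\varepsilon=2^{l-1}\Delta_N$, $l\ge0$, gives $N\le CB^2\Delta_N^{-1-2\kappa}$. □

**Theorem 3.1.** Under (H₁) and (H₂), every run of Algorithm 2.1 satisfies

$$f_N-f^*\le CLR^2N^{-1/(1+2\Psi/\nu)}.\tag{15}$$

If $\Lambda\le1$, the rate is $O(1/N)$ and $\{x_k\}$ converges to a minimizer.

**Proof.** Apply Lemma 3.4 with $i=1$ and $\kappa=\Psi/\nu$, and then Lemma 3.5 with $B=2$.

If $\Lambda\le1$, then $\Psi=0$. For an infinite run, (14) gives $\|x_j-\bar x\|\le\|x_i-\bar x\|+D_i$ for $j\ge i$ and every minimizer $\bar x$. So the sequence has a cluster point, which is a minimizer by (15). Take it as $\bar x$ and use $D_i\to0$. □

In low dimension the exponent is close to one for every $\Lambda$.

**Theorem 3.2.** For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, under (H₁) and (H₂), every run in $\mathbb R^n$ satisfies

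$$f_N-f^*\le\exp(e^{C_\varepsilon n})\,LR^2N^{-1/(1+\varepsilon)}.$$

**Proof.** Choose $\zeta\in(0,1/5]$ with $\zeta S\le\nu\varepsilon/4$, and put $\Theta=2/\zeta\ge10$. Suppose that $\delta_k>0$ and $\|x_k\|>\Theta^qD$ for an integer $q\ge0$.

For $0\le l<q$, let $j_l$ be the first index with $\|x_{j_l}\|>\Theta^{l+1}D$. Let $i_l$ be the least index such that $\|x_t\|>\Theta^lD$ for $i_l\le t\le j_l$. Then $\|x_{i_l}\|\le\Theta^lD+D$ and $j_l\le i_{l+1}$.

Call $l$ *steep* if $\zeta_t\ge\zeta$ for some $t$ with $i_l<t<j_l$. If $l$ is not steep, (14) gives $\Theta\le3(\delta_{i_l}/\delta_{j_l})^{\varepsilon/4}$, and hence $\Theta\le(\delta_{i_l}/\delta_{j_l})^{\varepsilon/2}$.

Let $l$ and $l'\ge l+2$ be steep, with corresponding indices $t<t'$. Then $\|x_{t'}\|\ge\Theta\|x_t\|$. Since $f_{t'}\le f_t$, convexity gives

$$g_t^{\mathrm T}x_{t'}\le g_t^{\mathrm T}x_t\le\tfrac{\zeta}{2}\|g_t\|\|x_{t'}\|,\qquad g_t^{\mathrm T}x_t\ge\zeta\|g_t\|\|x_t\|.$$

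So the unit vectors $x_t/\|x_t\|$ and $x_{t'}/\|x_{t'}\|$ are at least $\zeta/2$ apart. By comparison of volumes, at most $Q=2(5/\zeta)^n$ values of $l$ are steep.

Multiplying over the other values gives $\Theta^{q-Q}\le(\delta_1/\delta_k)^{\varepsilon/2}$. Thus $\|x_k\|\le\Theta^{Q+1}D(\delta_1/\delta_k)^{\varepsilon/2}$ whenever $\delta_k>0$, and Lemma 3.5 applies. □

## 4. Lower Bounds

Assume now that $\ell\le L$ and $\Lambda>1$. We first run the formulas of the algorithm with prescribed vectors in place of the gradients. Afterwards we construct a convex function that has these gradients.

Consider a block of iterations, after the Wolfe step, in which the gradient is a constant $G\ne0$. Number them $1,2,\dots$, and give the preceding iteration the index $0$. Let $P$ be the projection onto $G^\perp$. Suppose that $G^{\mathrm T}p_0\le0$ and $Pp_0\ne0$, and put

$$\tau=\frac{Pp_0}{\|Pp_0\|},\qquad t_1=\frac{\lambda s_1\|Pp_0\|}{\|G\|},\qquad u_i=\lambda h_i.$$

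By (9), (5) and induction, for $i\ge1$,

$$p_i=\frac{u_i}{\lambda}\big(-G+(-1)^it_i\|G\|\tau\big),\qquad t_{i+1}=s_{i+1}u_it_i,\qquad L_i=\frac{\lambda}{u_i(1+t_i^2)},\tag{16}$$

$$\alpha_i=\frac{u_i(1+\alpha_{i-1})}{1-\rho},\qquad \frac1{s_{i+1}}=1+\frac{1-\rho}{1+\alpha_{i-1}}.\tag{17}$$

We may choose $u_i$ instead of $L_i$, and $s_{i+1}$ is known when this choice is made. The condition $L_i\ge\ell$ becomes $u_i(1+t_i^2)\le\Lambda$.

For $\sigma,\beta>0$, define

$$V=-G+\sigma\|G\|\tau,\qquad \mathcal C=\{-v_1G+v_2\|G\|\tau:\ v_1\ge0,\ -\beta v_1\le v_2\le(\sigma+\beta)v_1\}.$$

The next lemma says that the iterates can follow $V$ for any distance and leave the block with almost a gradient step.

**Lemma 4.1.** Let $0<\sigma\le S/10$, $\beta>0$ and $M\ge1$. There are $m_0$ and $C$, depending only on $\rho,L,\ell,\sigma,\beta,M$, with the following property. If $1/M\le t_1\le M$, $q\ge1$ and $H>0$, then one can choose $T\ge\lambda H/2$ and $L_1,\dots,L_T\in[\ell,m_0L]$ such that:

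(a) each $x_i-x_1$, $i\le T$, is within $Cq\|G\|$ of the segment $[0,HV]$, and $\|x_{T+1}-x_1-HV\|\le Cq\|G\|$;

(b) $x_i-x_1-G/(2L)\in\mathcal C$ and $x_T-x_i\in\mathcal C$ for $1\le i\le T$;

(c) $L_T=L$ and $t_T\le e^{-q}$.

**Proof.** Put

$$b=\frac{2\Lambda}{\Lambda+1}\in(1,2),\qquad \bar t=\frac{\sigma(b+1/b)}{b-1}.$$

Since $b+1/b\le5/2$ and $b-1\ge(\Lambda-1)/(2\Lambda)$, we have $\bar t\le\frac12\sqrt{\Lambda-1}$. Hence $b(1+\bar t^2)<\Lambda$.

We shall fix a large integer $k_0$ and then a small $u_1>0$. The block has five stages.

1. Take one step with $u_1$.
2. Use $u_i=\min\{b,\bar t/(s_{i+1}t_i)\}$ until an even index $i$ with $t_i=\bar t$ is reached.
3. Take $\lceil\lambda H/(b+1/b)\rceil$ pairs of steps, with $u_i=b/s_{i+1}$ for even $i$ and $u_i=1/(bs_{i+1})$ for odd $i$. Then $t_i$ alternates between $\bar t$ and $b\bar t$.
4. Use $u_i=1/b$ until $t_i\le\min\{\beta,e^{-q}\}$, and then for $k_0$ more steps.
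5. Take the last step with $L_T=L$.

Our choice of $u_1$ will give $u_1(1+M^2)\le1$ and $t_2<\bar t$. Thus $t_i\le\bar t$ in Stage 2, and $u_i\ge1/b$ in Stages 2–4. Since $1-\rho\le1/2$, (17) gives

$$1\le1/s_{i+1}\le1+(b/2)^{i-2}.\tag{18}$$

So every product of distinct $s_i$, $i\ge2$, is at least a constant $\pi_0>0$ depending only on $b$. We require

$$1+(b/2)^{k_0-2}\le\min\Big\{b,\frac{\Lambda}{b(1+\bar t^2)}\Big\},$$

and choose $u_1$ so that

$$u_1(1+M^2)\le1,\qquad u_1M/\lambda\le\beta/(2L),\qquad u_1Mb^{k_0}<\min\{\beta,\bar t\}.$$

In Stage 2, $t_{i+1}=\min\{bs_{i+1}t_i,\bar t\}$. Hence its first $k_0$ steps have $t_i<\min\{\beta,\bar t\}$. For indices $i\le i'$ before $\bar t$ is reached, $t_{i'}\ge\pi_0b^{i'-i}t_i$. Once reached, $\bar t$ is kept, because then $bs_{i+1}\ge1$. Since $t_2\ge\pi_0u_1/M$, Stage 2 has at most $C$ steps. The sum of its $t_i$ is bounded in terms of $b$ and $\bar t$ alone. The same is true of the sum in Stage 4, where $t_{i+1}\le t_i/b$. That stage has at most $Cq$ steps.

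The inequality $u_i(1+t_i^2)\le\Lambda$ is immediate in Stages 1, 2 and 4. In Stage 3 it follows from the choice of $k_0$ and from $(1+b^2\bar t^2)/b\le b(1+\bar t^2)$. Also $L_i\le\max\{L,\lambda/u_1\}$ for all $i$, which defines $m_0$.

If the factors $1/s_{i+1}$ were omitted, each pair of steps in Stage 3 would sum to

$$\lambda^{-1}\big(-(b+1/b)G+(b-1)\bar t\|G\|\tau\big)=\lambda^{-1}(b+1/b)V.$$

By (18), these factors cause a total error of at most $C\|G\|$. Every step has length at most $\|G\|/\ell$ by (11). This proves (a). The bound on $T$ and (c) hold by construction.

For (b), write a sum of consecutive steps among $p_1,\dots,p_{T-1}$ as $-v_1G+v_2\|G\|\tau$. Stages 1, 2 and 4 contribute a bounded amount to $v_2$, and Stage 3 contributes a bounded amount to $v_2-\sigma v_1$. Hence

$$-C_1\le v_2\le\sigma v_1+C_1,$$

where $C_1$ depends only on $\lambda,b,\bar t$. We may therefore also require $k_0\ge\lambda bC_1/\beta$.

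A sum containing at least $k_0$ steps other than $p_1$ has $v_1\ge C_1/\beta$, so it lies in $\mathcal C$. A shorter sum that begins with $p_2$ or ends with $p_{T-1}$ consists of steps with $t_i\le\beta$, so it also lies in $\mathcal C$. Finally, $-G/(2L)$ and $p_1-G/(2L)$ lie in $\mathcal C$. Since $\mathcal C$ is a convex cone, (b) follows. □

Next we construct the gradients of the blocks and the corners of the path to be followed.

**Lemma 4.2.** There are constants $\Gamma>1$, $0<r\le1/3$, $r<\gamma<1$, $A>-\gamma$, $F>0$ and $\eta>0$, depending only on $S$, such that

$$\vartheta:=r\Gamma<1,\qquad \sigma:=\frac{\sqrt{1-\gamma^2}}{A+\gamma}\le\frac S{10},\qquad \frac{2\ln\Gamma}{\ln(1/\vartheta)}\ge c_0\Psi,\quad c_0=10^{-7},\tag{19}$$

and the following holds. For every $J\ge2$ there are vectors $W_j,Z_j$, $0\le j\le J+1$, and a unit vector $\xi_*$, in dimension at most $C\ln J$, such that:

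(a) $\|W_j\|$ and $\|Z_j\|$ are positive constants depending only on $S$, $W_j^{\mathrm T}W_{j+1}=\gamma\|W_j\|^2$, and $W_j^{\mathrm T}\xi_*=1-\Gamma$;

(b) $\Gamma Z_{j+1}-Z_j=-(AW_j+W_{j-1})$;

(c) $W_i^{\mathrm T}Z_j=Fr^{j-i}$ if $j-i\in\{0,1\}$, and $W_i^{\mathrm T}Z_j\le Fr^{j-i}-\eta(1+r^{j-i})$ otherwise.

For $J=\infty$ such vectors exist in a separable Hilbert space.

**Proof.** First let $\xi_*$ and $\xi_j$, $j\in\mathbb Z$, be orthonormal. For an integer $w\ge1$ and $\omega>0$, put

$$Y_j=\xi_*+\omega\sum_{l=0}^w\binom wl\xi_{j+l},\qquad W_j=Y_j-\Gamma Y_{j+1},\qquad Z_j=AY_j+Y_{j-1}.$$

Then (b) holds. By Vandermonde's identity, $B(u):=Y_j^{\mathrm T}Y_{j+u}=1+\omega^2\binom{2w}{w+u}$. Consequently

$$K(u):=W_j^{\mathrm T}Z_{j+u}=AB(u)+(1-\Gamma A)B(u-1)-\Gamma B(u-2),$$

and (a) holds with

$$\gamma=\frac{(\Gamma-1)^2B(1)+\Gamma\,(2B(1)-B(0)-B(2))}{(\Gamma-1)^2B(0)+2\Gamma\,(B(0)-B(1))}.$$

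We set $F=K(0)$ and $r=K(1)/K(0)$, and choose the parameters in two cases.

*Case 1: $S<2000$.* Take

$$w=10+\lceil800/S^2\rceil,\qquad \omega^{-2}=\binom{2w}{w},\qquad A=0,\qquad \Gamma=1+\frac1{4w+2}.$$

Then $B(0)=2$, $B(1)=\frac{2w+1}{w+1}$ and $B(1)-B(2)=\frac{3w}{(w+1)(w+2)}$. Hence

$$K(1)=\frac1{2(w+1)},\qquad \frac2{w+1}\le K(0)\le\frac3{w+1}.$$

So $1/6\le r\le1/4$ and $1/6\le\vartheta<1$. The number $\gamma$ is a weighted mean of $\frac{2w+1}{2w+2}$ and $\frac{w-1}{w+2}$. Therefore $3/4\le\gamma<1$, and

$$\sigma^2\le\frac{6w+3}{(w-1)^2}\le\frac8w\le\frac{S^2}{100},\qquad \frac{2\ln\Gamma}{\ln(1/\vartheta)}\ge\frac2{(4w+3)\ln6}\ge\frac{\min\{1,S^2\}}{3000}\ge c_0\Psi.$$

*Case 2: $S\ge2000$.* Take $w=\omega=1$, $\Gamma=3$ and $A=\varepsilon-4/9$, where $\varepsilon=10/S$. Then $B(0)=3$, $B(1)=2$ and $B(2)=1$, so

$$\gamma=\tfrac49,\qquad K(0)=\tfrac13-3\varepsilon,\qquad K(1)=\tfrac19-7\varepsilon,\qquad \vartheta=\frac{1-63\varepsilon}{1-9\varepsilon}.$$

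Thus $0<r<1/3$, $\sigma\le1/\varepsilon$ and $\ln(1/\vartheta)\le80\varepsilon$. Again (19) holds.

We prove (c) in both cases. Put $c'=(\Gamma-1)(1+A)>0$, $v=w+u$ and $w'=2w+2$. Then

$$K(u)+c'=\frac{\omega^2\binom{w'}{v}}{w'(w'-1)}\Big[A(w'-v)(w'-v-1)+(1-\Gamma A)v(w'-v)-\Gamma v(v-1)\Big].$$

The bracket is a quadratic in $v$ with leading coefficient $(1+\Gamma)(A-1)<0$. Binomial coefficients are log-concave. So the integers at which $K+c'$ is positive form an interval, on which $K+c'$ is log-concave. This interval contains $0$ and $1$. For all integers $u\ne0,1$ it follows that

$$K(u)+c'\le(F+c')\Big(\frac{Fr+c'}{F+c'}\Big)^u<Fr^u+c',$$

where the last step uses the strict convexity of $s\mapsto s^u$ on $(0,\infty)$. Since $K(u)=-c'$ for large $|u|$, there is $\eta>0$ for which (c) holds with $2\eta$ in place of $\eta$.

For finite $J$ only $J+w+4$ of the vectors $\xi_j$ are used. Given $\varepsilon_0>0$, there are that many unit vectors $\psi_j$ in dimension $O(\varepsilon_0^{-2}\ln(J+w+4))$ with $|\psi_i^{\mathrm T}\psi_j|\le\varepsilon_0$ for $i\ne j$. This standard fact follows by applying Hoeffding's inequality to random sign vectors.

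Take $w+3$ mutually orthogonal copies of that space, all orthogonal to $\xi_*$. Replace $\xi_j$ by $\psi_j$, placed in copy number $j \bmod (w+3)$. The products $Y_i^{\mathrm T}Y_j$ with $|i-j|\le2$ are unchanged, so (a), (b) and the equalities in (c) persist. The other products change by at most $4^w\omega^2\varepsilon_0$. For small $\varepsilon_0$, depending only on $S$, the inequalities in (c) hold with $\eta$. □

Our objective will be a smoothed maximum of affine functions, as in the oracle lower bounds of Guzmán and Nemirovski [9]. We use the following properties of the Moreau envelope.

**Lemma 4.3** (see [10]). Let $\Phi$ be a continuous convex function on a Hilbert space, and let $f(x)=\min_y\{\Phi(y)+\frac L2\|x-y\|^2\}$. Then $f$ is convex, satisfies (H₂), and has the same minimizers and infimum as $\Phi$. If $G\in\partial\Phi(x-G/L)$, then $\nabla f(x)=G$ and $f(x)=\Phi(x-G/L)+\|G\|^2/(2L)$.

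**Theorem 4.1.** Let $L/2<\ell\le L$ and $\Lambda>1$. There is $m_0=m_0(\rho,L,\ell)$ such that the following statements hold for $m\ge m_0$.

(a) For every $N\ge3$ there are a dimension $n\le C\ln\ln N$, a function on $\mathbb R^n$ satisfying (H₁) and (H₂), and a run of Algorithm 2.1 with

$$f_N-f^*\ge cLR^2N^{-1/(1+c_0\Psi)}.\tag{20}$$

(b) On a separable Hilbert space there are a function satisfying (H₁) and (H₂) and a run for which (20) holds for all $N$ and $\|x_N\|\to\infty$.

**Proof.** Take the vectors of Lemma 4.2, with $J$ finite or infinite. Put $G_j=r^jW_j$ and $z_j=\Gamma^jZ_j$. Then

$$G_j^{\mathrm T}z_j=G_{j-1}^{\mathrm T}z_j=F\vartheta^j,\qquad G_i^{\mathrm T}z_j\le F\vartheta^j-\eta\Gamma^j(r^i+r^j)\quad(i\ne j-1,j).\tag{21}$$

We shall fix a large integer $j_0$ and take $J\ge j_0$. Until $j_0$ is fixed, all constants are independent of $j$, $j_0$, $J$ and $m$.

*The run.* Block $j_0-1$ consists of the single point $x_1=z_{j_0}+G_{j_0-1}/L$, with prescribed gradient $G_{j_0-1}$ and $\alpha_1=1/(\rho L)$. Thus $x_2=z_{j_0}$. For $j_0\le j\le J$, block $j$ is given by Lemma 4.1, with $\sigma$ from (19) and

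$$G=G_j,\qquad H=H_j=(A+\gamma)(\Gamma/r)^j,\qquad e^{-q}=r^j.$$

We check the hypotheses of that lemma inductively. By Lemma 4.1(c), (16) and (17), the step $p$ and the direction $d$ that precede block $j$ satisfy

$$p=-G_{j-1}/L+O(r^{2j}),\qquad \|d\|\le2\|G_{j-1}\|.\tag{22}$$

This also holds for $j=j_0$. For large $j_0$ it gives $G_j^{\mathrm T}p<0$ and

$$\frac{\|Pp\|}{\|G_j\|}=\frac{\sqrt{1-\gamma^2}}{rL}+O(r^j).$$

The first value of $s$ in the block is at least $(1+2\lambda/r)^{-1}$. Hence one constant $M$ serves for all blocks.

Also $\tau=-PW_{j-1}/\|PW_{j-1}\|+O(r^j)$. By Lemma 4.2(b), $z_{j+1}-z_j=-\Gamma^j\big((A+\gamma)W_j+PW_{j-1}\big)$, so

$$H_jV=z_{j+1}-z_j+O(\vartheta^j).\tag{23}$$

To choose $\beta$, let $U$ be either $G_{j-1}-G_j$ or $G_j-G_{j+1}$. Then $\|U\|\le Cr^j$, and $U^{\mathrm T}G_j\ge cr^{2j}$ because $r<\gamma<1$. By (21), $U^{\mathrm T}(z_{j+1}-z_j)\le-\eta\vartheta^j$. So (23) gives $U^{\mathrm T}V\le-cr^{2j}$ for large $j_0$. The cone $\mathcal C$ is generated by $-G_j-\beta\|G_j\|\tau$ and $V+\beta\|G_j\|\tau$. Thus a small $\beta$, the same for all blocks, ensures

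$$U^{\mathrm T}v\le0\qquad\text{for all }v\in\mathcal C.\tag{24}$$

With these $M$ and $\beta$, Lemma 4.1 supplies $m_0$.

*The function.* To each iterate $x$ of block $j$ attach the point $y=x-G_j/L$. The errors in (23) and Lemma 4.1(a) are $O(\vartheta^j+jr^j)$, which is summable. Hence $y$ is within a constant distance of the segment $[z_j,z_{j+1}]$.

Let $\hat z_{j+1}$ be the point attached to the last iterate of block $j$. By (22) it is within $O(r^{2j})$ of the next iterate, and so $\hat z_{j+1}=z_{j+1}+O(1)$. For $j_0-1\le j\le J+1$ define

$$\phi_j(y)=G_j^{\mathrm T}y-\sum_{i=j}^J(G_i-G_{i+1})^{\mathrm T}\hat z_{i+1}.$$

Since $(G_i-G_{i+1})^{\mathrm T}z_{i+1}=0$, the sum is $O(r^j)$. Moreover,

$$\phi_j(y)-\phi_{j+1}(y)=(G_j-G_{j+1})^{\mathrm T}(y-\hat z_{j+1}).\tag{25}$$

The function $\Phi=\max\{0,\sup_j\phi_j\}$ is convex and Lipschitz. Let $f$ be its envelope from Lemma 4.3. Since $G_j^{\mathrm T}\xi_*=-(\Gamma-1)r^j$, all $\phi_j$ are negative at $x^*=C\xi_*$ for a suitable $C$. So $x^*$ minimizes $f$, and $f^*=0$.

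*The gradients.* Let $y$ be attached to an iterate $x$ of block $j$. We show that $\Phi(y)=\phi_j(y)$ when $j_0$ is large.

First, $\phi_j(y)\ge\phi_{j+1}(y)$ by (24), (25) and Lemma 4.1(b). For $j=j_0-1$ this holds with equality.

Second, let $j\ge j_0$ and let $x'$ be the first iterate of the block. Then

$$y-\hat z_j=\Big(x-x'-\frac{G_j}{2L}\Big)-\frac{G_j}{2L}+O(r^{2j}).$$

The bracket lies in $\mathcal C$. Hence $\phi_{j-1}(y)-\phi_j(y)\le-cr^{2j}+Cr^{3j}\le0$.

Third, let $|i-j|\ge2$. Applying (21) at both ends of $[z_j,z_{j+1}]$ gives

$$\phi_j(y)-\phi_i(y)\ge(\eta r\Gamma^j-C)(r^i+r^j)\ge0.$$

Finally,

$$\phi_j(y)\ge F\vartheta^{j+1}-Cr^j\ge\tfrac12F\vartheta^{j+1}>0.\tag{26}$$

Fix $j_0$ so large that all these inequalities hold. By Lemma 4.3, the prescribed vectors are the gradients of $f$.

The first step is $-g_1/L$, so (H₂) and $\mu_1<1/2$ give the first condition in (7). The second holds because $g_2^{\mathrm T}d_1=r\gamma\,g_1^{\mathrm T}d_1$ and $r\gamma<\mu_2$. We have therefore constructed a run of Algorithm 2.1. Condition (H₁) holds with a constant $R$ independent of $J$.

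*The rate.* Given $N$, let $j\ge j_0$ be least with $\lambda H_j/2\ge N$, and let $J\ge j$. Then $x_N$ belongs to block $j$ or an earlier block. Also $(\Gamma^2/\vartheta)^j=(\Gamma/r)^j\le CN$. By Lemma 4.3, (26) and (19),

$$f_N\ge\tfrac12F\vartheta^{j+1}\ge cN^{-\ln(1/\vartheta)/\ln(\Gamma^2/\vartheta)}\ge cN^{-1/(1+c_0\Psi)}.$$

For (a), take $J=j=O(\ln N)$. For (b), take $J=\infty$ and note that (26) gives $\|y\|\ge c\Gamma^j-C$ in block $j$. □

**Remark 4.1.** If $\ell\le L$ and $m\ge1$, the order $1/N$ cannot be improved for any $\Lambda$. This follows from a variant of the Huber function used in [5]. For $N\ge2$, put $\varepsilon=LR/(2N+1)$ and define $f$ on $\mathbb R$ by

$$f(0)=0,\qquad f'(x)=\min\{Lx,\varepsilon\}+L(x-R+\varepsilon/L)_+.$$

Take $x_1=R$, $\alpha_1=1/(\rho L)$ and $L_k=L$. Then $g_2=g_1/2$, the conditions (7) hold, and $x_k=R-k\varepsilon/L$ for $2\le k\le N$. Hence $E_N\ge1/(4N+2)$.

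**Corollary 4.1.** Let $1/2<\rho<1$ and $\ell=\rho L$, as in [4]. Then (4) holds for all sufficiently large $m$. In particular, $E_N=O(1/N)$ for every $m\ge1$ if and only if $L\ge(1-\rho)/\rho^2$. For every $a>0$, the bound $E_N=O(N^{-a})$ fails when $L$ is small enough and $m$ is large enough.

**Proof.** Combine Theorem 3.1, Theorem 4.1 and Remark 4.1, and note that $\Psi\to\infty$ as $L\to0$. □

**Remark 4.2.** The dimension in Theorem 4.1(a) has the smallest possible order. If $\delta_N\ge cLR^2N^{-a}$ with a fixed $a<1$, then Theorem 3.2, applied with $1/(1+\varepsilon)>a$, forces $n=\Omega(\ln\ln N)$.

## 5. Conclusion

On smooth convex functions, the algorithm of [4] with $\rho>1/2$ has a dimension-free $O(1/N)$ guarantee for all admissible estimates exactly when $L\ge(1-\rho)/\rho^2$. Below this value, and for large $m$, the exponent of its worst-case iteration count exceeds one. For fixed $\rho$, the excess is of order $(\Lambda-1)^3$ near the threshold and of order $L^{-1/2}$ as $L\to0$. By Theorem 3.1, the additional safeguard $L_k\ge(1-\rho)/\rho$ restores the order $1/N$.

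Two questions remain open. Our bounds determine the excess only up to a constant factor. Our slow examples also use varying estimates and a large $m$, so they do not decide whether the slowdown can occur with constant $L_k$.
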